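# Sharp Error Conditions for Perturbed FISTA-based Algorithms: a Transition at Dimension Four

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Forward-Backward algorithm and its accelerated version FISTA (Beck and Teboulle, 2009) minimize a convex function $F=f+g$ on $\mathbb R^p$ from gradients of $f$ and proximal steps on $g$. Aujol and Dossal (2015) and Aujol, Dossal, Fort and Moulines (2019) study a family of schemes which joins the first method ($d=0$) to the second ($d=1$), when the $n$-th gradient carries an error $\eta_n$. Their central estimate for the iterates $\theta_n$ is

$$\sum_n n^d\|\eta_n\|<\infty\quad\Longrightarrow\quad\sum_n n^d\big(F(\theta_n)-\min F\big)<\infty. \tag{1}$$

The series on the right gives the rate $o(n^{-1-d})$ for an average of the iterates. For FISTA, it also underlies the convergence of the iterates (Chambolle and Dossal, 2015) and the rate $o(n^{-2})$ (Attouch and Peypouquet, 2016).

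The hypothesis in (1) goes back to Schmidt et al. (2011), and Attouch et al. (2018) use its analogue for general inertial coefficients. Aujol et al. (2019) relax it to a condition involving the trajectory. This lets centered noise be square summable, but they still require the bias to be summable. Other works assume a growth condition on $F$ (Sebbouh et al., 2020) or bound the worst case at a fixed horizon (Devolder et al., 2014; Gösgens and Van Parys, 2025). We know of no earlier result that decides whether the hypothesis in (1) is needed.

This paper shows that the answer depends on the dimension. Consider the schemes above, with exact proximal steps, on problems whose set of minimizers is nonempty and bounded. Let $e_k$ be, up to constants, the sum of $n^d\|\eta_n\|$ over $2^k\le n<2^{k+1}$.

- **If $p\ge4$, the hypothesis cannot be weakened.** For any bounds $\beta_n$ with $\sum_n n^d\beta_n=\infty$, some problem with a unique minimizer and some errors within these bounds make the series of values diverge.
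- **If $p\le3$, the condition $\sum_k e_k^2<\infty$ is enough**, and no weaker bound on $(e_k)$ is. On bounded domains, the sufficiency extends to stochastic errors.
- **For every $p$, the averaged rate $o(n^{-1-d})$ only needs $e_k\to0$.** If the set of minimizers may be unbounded, then for $p\geq2$ even the rate $O(n^{-1-d})$ can fail under any bounds $\beta_n$ as above.

The transition comes from the geometry of nested compact convex sets: their successive Hausdorff distances are summable to the power $(p+1)/2$, and in general to no smaller power. The cap counting behind this fact is classical in convex approximation (Dudley, 1974). Bolte et al. (2010) and Bolte and Pauwels (2022) built counterexamples in optimization from nested convex sets. Hinder and Jiang (2026) used a qualitative error bound, valid in finite dimension, to obtain a little-$o$ rate for a different stochastic method. Our proofs need a quantitative bound of this kind, and a way to make arbitrarily small errors exploit a prescribed family of sets.

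Section 2 fixes the setting. Section 3 treats deterministic errors, Section 4 random errors, and Section 5 sample sizes. The theorems are proved in Appendix A.

## 2 Assumptions and Algorithm

Fix $L>0$. We minimize $F=f+g$ under the following assumptions.

**H1.** *The function $g:\mathbb R^p\to[0,+\infty]$ is proper, convex and lower semicontinuous, with domain $\Theta$. The function $f:\mathbb R^p\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

**H2.** *The set $\mathcal L$ of minimizers of $F$ is nonempty.*

**H3.** *The set $\mathcal L$ is bounded.*

Write $\overline F=F-\min F$, and let $\mathrm{Prox}_{\gamma,g}(x)$ be the minimizer of $g+\|\cdot-x\|^2/(2\gamma)$.

> **Input:** $\theta_0\in\Theta$, a step $\gamma$ and a sequence $(t_n)$. Set $\vartheta_0=\theta_0$.
>
> **For** $n\ge0$, compute
> $$\theta_{n+1}=\mathrm{Prox}_{\gamma,g}\big(\vartheta_n-\gamma(\nabla f(\vartheta_n)+\eta_{n+1})\big),\qquad \vartheta_{n+1}=\theta_{n+1}+\frac{t_n-1}{t_{n+1}}(\theta_{n+1}-\theta_n).$$
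>
> **Return** the iterates $\theta_n$ and the averages $z_n=\sum_{j=\lfloor n/2\rfloor}^n t_j\theta_j\big/\sum_{j=\lfloor n/2\rfloor}^n t_j$.

**H4.** *We have $\gamma\in(0,1/L]$, $t_0=1$ and $t_n=((n+a-1)/a)^d$ for $n\ge1$. Here $d\in[0,1]$ and $a\ge1$, with $a>2$ if $d=1$.*

This covers assumption H4 of Aujol et al. (2019) and the Forward-Backward algorithm. We group the iterations into the blocks $I_k=\{2^k,\dots,2^{k+1}-1\}$ and set

$$T_k=\sum_{n\in I_k}t_n,\qquad e_k=\sum_{n\in I_k}t_n\|\eta_{n+1}\|,\qquad S_k=\sum_{n\in I_k}t_n\overline F(\theta_n). \tag{2}$$

Then (1) says that $\sum_ke_k<\infty$ implies $\sum_kS_k<\infty$. By convexity,

$$\overline F(z_n)\le C\,n^{-1-d}(S_{k-1}+S_k)\qquad(n\in I_k,\ k\ge1). \tag{3}$$

## 3 Perturbed FISTA-based algorithms: sharp conditions on the errors

In this section the errors are deterministic. We start with sufficient conditions, which require no growth assumption on $F$. The proof is in Section A.2.

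**Theorem 1.** *Assume H1–H4.*

*(i) If $e_k\to0$, then $S_k\to0$, $\overline F(z_n)=o(n^{-1-d})$ and $\overline F(\theta_n)=o(n^{-2d})$.*

*(ii) Let $s\ge1$ satisfy $4s\ge p+1$. If $\sum_ke_k^{2s}<\infty$, then $\sum_kS_k^s<\infty$.*

The choice $s=1$ is allowed exactly when $p\le3$. The next theorem, proved in Section A.3, shows that neither the restriction on $p$ nor H3 can be removed, however slowly the error bounds diverge.

**Theorem 2.** *Assume H4, and let $\beta_n\ge0$ satisfy $\sum_nn^d\beta_n=\infty$.*

*(i) Let $s\ge1$ satisfy $4s<p+1$. There are a problem on $\mathbb R^p$ satisfying H1–H3, with a unique minimizer, and errors with $\|\eta_{n+1}\|\le\beta_n$ for all $n$, such that $\sum_kS_k^s=\infty$. One may take for $g$ either zero or the indicator function of the unit ball.*

*(ii) Let $p\ge2$. There are a problem on $\mathbb R^p$ satisfying H1 and H2, with $g=0$, and errors with $\|\eta_{n+1}\|\le\beta_n$ for all $n$, such that the three sequences $S_k$, $n^{1+d}\overline F(z_n)$ and $n^{1+d}\overline F(\theta_n)$ are unbounded.*

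For $d=1$, part (ii) shows that, under H1 and H2 alone, no weaker bound on the errors can replace the condition $\sum_n n\|\eta_n\|<\infty$ of Schmidt et al. (2011) for the rate $O(n^{-2})$.

The mechanism is as follows. Non-summable errors can carry the iterates to any point of a flat region. If that point lies at distance $h$ from a much lower level set, it later contributes about $h^2$ to the series of values. The available distances satisfy $\sum h^{(p+1)/2}<\infty$, and this forces $\sum h^2<\infty$ only when $p\le3$.

A second obstruction is present in every dimension. The proof is in Section A.4.

**Theorem 3.** *Assume H4 and let $p\ge1$. There are a problem on $\mathbb R^p$ satisfying H1–H3 and a constant $c>0$ with the following properties, for $\theta_0=0$.*

*(i) For any nonnegative sequence $(\bar e_k)$, there are errors with $e_k\le\bar e_k$ for all $k$, such that $S_k\ge c\min(\bar e_k,1)^2$ for all large $k$ with $\bar e_k\ge k^{-2}$.*

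*(ii) If $d=1$ and $b\ge0$, there are errors with $\|\eta_n\|=O(n^{-2}(\ln n)^{-b})$ such that $\liminf_k k^{2b}S_k>0$.*

Together, the three theorems give exact criteria. Say that a bound on the errors *guarantees* a property in dimension $p$ if the property holds for every problem on $\mathbb R^p$ satisfying H1–H3, every $\theta_0\in\Theta$, and all errors obeying the bound.

**Corollary 4.** *Assume H4. Let $(\bar e_k)$ be a nonnegative sequence and let $s\ge1$. The bound $e_k\le\bar e_k$ for all $k$ guarantees $\sum_kS_k^s<\infty$ in dimension $p$ if and only if*

$$\sum_k\bar e_k^{\,2s}<\infty\quad\text{when }p\le4s-1,\qquad\qquad\sum_k\bar e_k<\infty\quad\text{when }p>4s-1.$$

*It guarantees $S_k\to0$ if and only if $\bar e_k\to0$.*

*Proof.* Sufficiency follows from Theorem 1 and from (1), which is Lemma 8 below with $u\in\mathcal L$. For necessity when $p>4s-1$, apply Theorem 2(i) with $\beta_n=\bar e_k/T_k$ on $I_k$. The other necessity claims follow from Theorem 3(i), since the indices with $\bar e_k<k^{-2}$ affect neither condition. □

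**Corollary 5.** *Assume H4 with $d=1$, and let $b\in\mathbb R$. The bound $\|\eta_n\|=O(n^{-2}(\ln n)^{-b})$ guarantees each property below exactly under the stated condition.*

| Property | $p\le3$ | $p\ge4$ |
|---|---|---|
| $\sum_n n\overline F(\theta_n)<\infty$ | $b>1/2$ | $b>1$ |
| $\overline F(\theta_n)=o(n^{-2})$ | $b>0$ | $b>0$ |

*Proof.* Here $e_k=O(k^{-b})$, so Theorem 1 and (1) give sufficiency. Necessity follows from Theorem 2(i) with $s=1$, and from Theorem 3(ii) with $b=1/2$ and $b=0$. □

For $d<1$, the errors of Theorem 3(i) are concentrated on a short part of each block. We therefore do not claim that Corollary 5 has a sharp analogue with the same exponents for $d<1$. Corollary 4 and Theorem 2 hold for all $d\in[0,1]$.

## 4 Case of stochastic perturbations

We now split the error into a centered part and a bias. The point $\theta_0$ is deterministic, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

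**H5.** *We have $\eta_n=\epsilon_n+\xi_n$, where both sequences are square integrable and adapted to a filtration $(\mathcal F_n)$, and $\mathbb E[\epsilon_{n+1}\mid\mathcal F_n]=0$.*

Under H5, the size of the errors on a block is defined by

$$e_k=\sum_{n\in I_k}t_n\|\xi_{n+1}\|_2+\Big(\sum_{n\in I_k}t_n^2\|\epsilon_{n+1}\|_2^2\Big)^{1/2}. \tag{4}$$

For deterministic errors and $\epsilon_n=0$, this agrees with (2).

**Theorem 6.** *Assume H1, H2, H4 and H5, and that $\Theta$ is bounded.*

*(i) If $e_k\to0$, then $\mathbb E\overline F(z_n)=o(n^{-1-d})$.*

*(ii) If $s\ge1$, $4s\ge p+1$ and $\sum_ke_k^{2s}<\infty$, then $\sum_k(\mathbb ES_k)^s<\infty$.*

*(iii) If $p\le3$ and $\sum_ke_k^2<\infty$, then almost surely $\overline F(z_n)=o(n^{-1-d})$ and*

$$\sum_nn^d\big(\overline F(\theta_n)+\|\theta_n-\theta_{n-1}\|^2\big)<\infty,\qquad \overline F(\theta_n)+\|\theta_n-\theta_{n-1}\|^2=o(n^{-2d}).$$

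The hypotheses of Aujol et al. (2019, Theorem 5) make the first term of (4) summable and the second square summable. Part (iii) obtains their rates, on bounded domains of dimension at most three, when both terms are only square summable. By Theorem 2(i), this extension is false in dimension four, even with $\epsilon_n=0$.

Convergence of the iterates does not extend in the same way. By Lemma 11, a non-summable bias can move them back and forth between any two minimizers.

## 5 Application to Monte Carlo approximations

Suppose that $\nabla f$ is an integral, and that an estimator using $m$ evaluations has root mean square error at most $Cm^{-q}$, for some $q>0$. We do not assume that it is centered, so deterministic quadrature rules are included. Use $m_n\sim(n^{1+d}(\ln n)^b)^{1/q}$ evaluations at iteration $n$, and put the whole error in $\xi_n$. Then $e_k=O(k^{-b})$.

The summability hypothesis asks for $b>1$. Under the assumptions of Theorem 6, any $b>0$ gives the averaged rate $o(n^{-1-d})$ in expectation. If $p\le3$, any $b>1/2$ gives the almost sure conclusions of Theorem 6(iii). The saving is logarithmic, and Corollary 5 shows that for FISTA these ranges of $b$ are optimal for the two properties in its table.

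For plain averages of independent draws there is no bias, and the variance condition in Theorem 6(iii) is the usual one.

## A Detailed proofs

Multiplying $f$, $g$ and the errors by $\gamma$, we may assume that $\gamma=1$ and $L\le1$. Deterministic errors are treated as the case $\epsilon_n=0$ of H5.

Under H4, the sequence $(t_n)$ is nondecreasing. For $n\ge1$ it satisfies $t_n\le n^d$ and $t_{2n+1}\le3t_n$. Hence

$$2T_k\le T_{k+1}\le6T_k,\qquad t_n^2\le6T_k\quad(n\in I_k). \tag{5}$$

There are also $\kappa\in(0,1/2)$ and $n_0\ge2$ such that

$$t_n^2-t_{n-1}^2\le(1-2\kappa)t_n\qquad(n\ge n_0). \tag{6}$$

Indeed, the left side is at most $2t_n/a$ if $d=1$, and is $o(t_n)$ if $d<1$. It follows that $t_n\le t_{n-1}+1\le2t_{n-1}$ for $n\ge n_0$.

For $u\in\Theta$, set

$$v_n=\theta_n-\theta_{n-1},\qquad\Delta_n=\theta_{n-1}+t_{n-1}v_n,\qquad w_n(u)=\Delta_n-u+\kappa t_{n-1}v_n,$$

$$E_n=\overline F(\theta_n)+\tfrac12\|v_n\|^2,\qquad P_n=t_{n-1}^2E_n,\qquad U_k=\sum_{n\in I_k}t_n\,\mathbb EE_n,$$

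$$V_n(u)=t_{n-1}^2\overline F(\theta_n)+\tfrac12\|\Delta_n-u\|^2+\kappa P_n.$$

The vectors $\Delta_n-u$, $\theta_n-u$ and $w_n(u)$ differ by at most $2t_{n-1}\|v_n\|$. Therefore, with constants depending only on $\kappa$,

$$V_n(u)\asymp P_n+\|\theta_n-u\|^2\asymp P_n+\|w_n(u)\|^2. \tag{7}$$

The proximal map is nonexpansive. Thus, given the past, $v_{n+1}$ is a $1$-Lipschitz function of $\eta_{n+1}$, and $w_{n+1}(u)$ is a $2t_n$-Lipschitz function of $\eta_{n+1}$. We write $\bar v_n$ and $\bar w_n(u)$ for their values at $\eta_{n+1}=0$. By induction, $\theta_n$ is a Lipschitz function of $(\eta_1,\dots,\eta_n)$, with a constant depending only on $n$.

### A.1 Intermediate results

In Lemmas 7–9 we assume H1, H2, H4 and H5, and **$C$ depends only on $\kappa$**. The first lemma combines the inequalities behind Lemmas 8 and 10 of Aujol et al. (2019), with a comparison point that need not be a minimizer.

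**Lemma 7.** *For $n\ge n_0$ and $u\in\Theta$,*

$$V_{n+1}(u)+\tfrac\kappa2t_nE_n\le V_n(u)+t_n\overline F(u)-t_n\langle\eta_{n+1},w_{n+1}(u)\rangle, \tag{8}$$

$$P_{n+1}\le P_n+t_n\overline F(\theta_n)-t_n^2\langle\eta_{n+1},v_{n+1}\rangle. \tag{9}$$

*Proof.* The point $\theta_{n+1}$ minimizes the $1$-strongly convex function $g+\langle\nabla f(\vartheta_n)+\eta_{n+1},\cdot\rangle+\frac12\|\cdot-\vartheta_n\|^2$. With the descent lemma and the convexity of $f$, this gives, for all $n\geq 0$ and $x\in\Theta$,

$$F(\theta_{n+1})+\tfrac12\|\theta_{n+1}-x\|^2\le F(x)+\tfrac12\|\vartheta_n-x\|^2-\langle\eta_{n+1},\theta_{n+1}-x\rangle. \tag{10}$$

Take first $x=(1-1/t_n)\theta_n+u/t_n$, then $x=\theta_n$, and multiply by $t_n^2$. Using the convexity of $F$, we obtain

$$t_n^2\overline F(\theta_{n+1})+\tfrac12\|\Delta_{n+1}-u\|^2\le(t_n^2-t_n)\overline F(\theta_n)+t_n\overline F(u)+\tfrac12\|\Delta_n-u\|^2-t_n\langle\eta_{n+1},\Delta_{n+1}-u\rangle,$$

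$$P_{n+1}\le P_n+(t_n^2-t_{n-1}^2)\overline F(\theta_n)-\tfrac12(2t_{n-1}-1)\|v_n\|^2-t_n^2\langle\eta_{n+1},v_{n+1}\rangle.$$

The second inequality and (6) give (9). Adding $\kappa$ times the second to the first gives (8), because $(1+\kappa)(t_n^2-t_{n-1}^2)-t_n\le-\kappa t_n$ and $2t_{n-1}-1\ge t_n/2$. □

The iterates are square integrable, so (10) with $x\in\mathcal L$ shows that each $E_n$ is integrable.

**Lemma 8.** *Let $n_0\le n<n'$ and let $u$ be an $\mathcal F_n$-measurable point of $\Theta$. With all sums taken over $n\le j<n'$, put*

$$\rho=\sum t_j\|\xi_{j+1}\|_2+\Big(\sum t_j^2\|\epsilon_{j+1}\|_2^2\Big)^{1/2}.$$

*Then*

$$\max_{n\le j\le n'}\mathbb EV_j(u)+\sum t_j\,\mathbb EE_j\le C\Big(\mathbb EV_n(u)+\mathbb E\overline F(u)\sum t_j+\rho^2\Big).$$

*Proof.* We may assume that $X=\mathbb EV_n(u)+\mathbb E\overline F(u)\sum t_j$ is finite. Then $u$ is square integrable, and $M=\max_j\mathbb EV_j(u)$ is finite. Note that $\sum t_j^2\|\eta_{j+1}\|_2^2\le\rho^2$. Since $\bar w_j(u)$ is $\mathcal F_j$-measurable,

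$$\sum t_j\big|\mathbb E\langle\epsilon_{j+1},w_{j+1}(u)\rangle\big|=\sum t_j\big|\mathbb E\langle\epsilon_{j+1},w_{j+1}(u)-\bar w_j(u)\rangle\big|\le2\rho^2.$$

By (7), we also have $\sum t_j|\mathbb E\langle\xi_{j+1},w_{j+1}(u)\rangle|\le C\rho\sqrt M$. Summing (8) shows that both $M$ and $\frac\kappa2\sum t_j\mathbb EE_j$ are at most $X+2\rho^2+C\rho\sqrt M$. Hence $M\le C(X+\rho^2)$, and the claim follows. □

The next lemma passes from block sums to individual iterates.

**Lemma 9.** *If $2^k\ge n_0$, then $\mathbb E\max_{j\in I_{k+1}}P_j\le C(U_k+U_{k+1}+e_k^2+e_{k+1}^2)$.*

*Proof.* Choose $n\in I_k$ minimizing $\mathbb EE_n$, so that $\mathbb EP_n\le6U_k$ by (5). Let $n'=2^{k+2}$ and $Y=\max_{n\le j\le n'}P_j$. The quantity $\rho$ of Lemma 8 is at most $e_k+e_{k+1}$. We sum (9) and split its error term as

$$t_j^2\langle\xi_{j+1},v_{j+1}\rangle+t_j^2\langle\epsilon_{j+1},v_{j+1}-\bar v_j\rangle+t_j^2\langle\epsilon_{j+1},\bar v_j\rangle.$$

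The absolute values of the first two terms have expected sums at most $\rho\sqrt{2\mathbb EY}$ and $\rho^2$, respectively. The third terms are the increments of a martingale whose square function is at most

$$\Big(\sqrt{2Y}+\big(\textstyle\sum t_j^2\|\eta_{j+1}\|^2\big)^{1/2}\Big)\big(\textstyle\sum t_j^2\|\epsilon_{j+1}\|^2\big)^{1/2}.$$

By Davis (1970), the expected maximal absolute value of a martingale started at zero is at most a universal constant times its expected square function. The Cauchy–Schwarz inequality now gives

$$\mathbb EY\le7U_k+U_{k+1}+C\rho\sqrt{\mathbb EY}+C\rho^2,$$

which implies the claim. □

The following lemma takes the place of a growth condition. It is the only step of the upper bounds that uses the dimension. The important point is that the factor $2$ does not depend on $\Lambda$.

**Lemma 10.** *Assume H1–H4. Fix $\theta_\star\in\mathcal L$ and $\Lambda\ge2$. There are $r_k\ge0$ with $\sum_kr_k^{(p+1)/4}<\infty$ such that, whenever $x\in\Theta$ and $\|x-\theta_\star\|^2\le T_k$,*

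$$\min_u\big\{\|x-u\|^2+\Lambda T_k\overline F(u)\big\}\le2T_k\overline F(x)+r_k.$$

*Proof.* For $i\ge0$, let $K_i=\{\overline F\le\Lambda^{-i}\}$. These sets are compact, because $F$ is closed and convex and has a nonempty bounded level set. Let $D_i=\max_{x\in K_i}\mathrm{dist}(x,K_{i+2})$. By Lemma 13 and the triangle inequality, $\sum_iD_i^{(p+1)/2}<\infty$. Define

$$r_k=\Lambda^2\sup\{T_k\Lambda^{-i-1}:\ i\ge0,\ T_k\Lambda^{-i-1}<D_i^2\},\qquad\sup\emptyset=0.$$

Put $\sigma=(p+1)/4$. Since $T_{k+1}\ge2T_k$,

$$\sum_kr_k^\sigma\le\Lambda^{2\sigma}\sum_i\ \sum_{k:\,T_k\Lambda^{-i-1}<D_i^2}(T_k\Lambda^{-i-1})^\sigma\le\frac{\Lambda^{2\sigma}}{1-2^{-\sigma}}\sum_iD_i^{2\sigma}<\infty.$$

It remains to choose $u$. If $\overline F(x)=0$, take $u=x$. If $\overline F(x)>1$, take $u=\theta_\star$. Otherwise $\Lambda^{-i-1}<\overline F(x)\le\Lambda^{-i}$ for some $i\ge0$, and there are two cases.

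- If $D_i^2\le T_k\Lambda^{-i-1}$, let $u$ be the projection of $x$ on $K_{i+2}$. Each of the two terms is then at most $T_k\Lambda^{-i-1}\le T_k\overline F(x)$.
- If $D_i^2>T_k\Lambda^{-i-1}$, take $u=x$. Then $\Lambda T_k\overline F(x)\le\Lambda^2T_k\Lambda^{-i-1}\le r_k$. □

We turn to the tools for the lower bounds. The errors in the next lemma act like a vanishing Tikhonov term, a device studied for inertial schemes by Attouch et al. (2018).

**Lemma 11.** *Assume H1, H2 and H4. Let $x\in\mathcal L$, let $m\ge n_0$, and let $\beta_n\ge0$ satisfy $\sum_nt_n\beta_n=\infty$. Any deterministic errors $\eta_1,\dots,\eta_m$ can be continued, with $\|\eta_{n+1}\|\le\beta_n$ for $n\ge m$, so that $V_n(x)\to0$.*

*Proof.* By (7), there is $W>0$ such that $V_n(x)\le V_m(x)$ implies $\|w_n(x)\|\le W$. Start from the numbers $t_n\beta_n/W$. On each block where their sum exceeds $1/4$, scale them down so that it equals $1/4$. The resulting numbers $\mu_n$ still satisfy $\sum_n\mu_n=\infty$.

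For $n\ge m$, let $\eta_{n+1}$ solve

$$\eta_{n+1}=\mu_n\,w_{n+1}(x)/t_n.$$

The right side is a $\frac12$-Lipschitz function of $\eta_{n+1}$, so a solution exists. Inequality (8) becomes

$$V_{n+1}(x)+\tfrac\kappa2t_nE_n+\mu_n\|w_{n+1}(x)\|^2\le V_n(x).$$

Thus $V_n(x)$ is nonincreasing, and $\|\eta_{n+1}\|\le\mu_nW/t_n\le\beta_n$. Moreover, $U_k\to0$ and $\sum_n\mu_n\|w_{n+1}(x)\|^2<\infty$.

The last series gives $\liminf_n\|w_n(x)\|=0$. By the Cauchy–Schwarz inequality, it also gives $e_k\to0$. Lemma 9 then yields $P_n\to0$. By (7), $\liminf_nV_n(x)=0$, and monotonicity concludes the proof. □

**Proposition 12.** *Assume H4, and let $\beta_n\geq0$ satisfy $\sum_nt_n\beta_n=\infty$. Let $g$ be the indicator function of a closed convex set $\Theta$ that contains $0$, $\theta_0$ and points $x_1,x_2,\dots$. Let $K_j$ be the closed convex hull of $\{0\}\cup\{x_i:i>j\}$, and suppose that $h_j=\mathrm{dist}(x_j,K_j)>0$ for every $j\geq1$.*

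*Then there are a function $f$ satisfying H1, with $\mathcal L=\bigcap_jK_j$, errors with $\|\eta_{n+1}\|\le\beta_n$, and integers $k_1<k_2<\cdots$ such that*

$$T_{k_j}\overline F(y)\ge c\,h_j^2\qquad\text{for all }y\in\mathrm{conv}\{\theta_n:2^{k_j}\le n\le2^{k_j+1}\}.$$

*The constant $c>0$ depends only on $\kappa$.*

*Proof.* Define the Moreau envelope

$$\phi_j(x)=\min_y\Big\{\mathrm{dist}(y,K_j)+\frac{\|x-y\|^2}{2h_j}\Big\}.$$

This function is convex and $1$-Lipschitz, and its gradient is $1/h_j$-Lipschitz. With $\delta=\mathrm{dist}(x,K_j)$, it equals $\delta^2/(2h_j)$ if $\delta\le h_j$, and $\delta-h_j/2$ otherwise. So it vanishes exactly on $K_j$, and

$$\phi_j(x)\ge h_j/8\qquad\text{if }\|x-x_j\|\le h_j/2. \tag{11}$$

We choose weights $\lambda_j>0$, times $N_j=2^{k_j+1}$ and the errors up to time $N_j$ by induction. Start with $N_0=n_0$ and $\eta_1=\dots=\eta_{n_0}=0$. Let $f_j=\sum_{i\le j}\lambda_i\phi_i$, with $f_0=0$, and let $\theta_n^j$ be the iterates for $f_j+g$ with the chosen errors. For a constant $c_1>0$ fixed below, we require:

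- (a) $\lambda_j=c_1h_j/T_{k_j}\le2^{-j}\min(1,Lh_j)$;
- (b) $\|\theta_n^j-\theta_n^{j-1}\|\le2^{-j-2}\min_{i\le j}h_i$ for $n\le N_{j-1}$;
- (c) $\|\theta_n^j-x_j\|\le h_j/4$ for $2^{k_j}\le n\le N_j$.

*Step $j$.* The point $x_j$ belongs to $K_i$ for all $i<j$, so it minimizes $f_{j-1}+g$. In this step, $V$ refers to that objective. By Lemma 11, we can continue the errors up to a time $m>N_{j-1}$ at which $V_m(x_j)<c_1^2h_j^2$.

Take $k$ with $2^k\ge m$. Put $\lambda=c_1h_j/T_k$, and set $\eta_{n+1}=0$ for $m\le n<2^{k+1}$. The iterates for $f_{j-1}+\lambda\phi_j+g$ are also iterates for $f_{j-1}+g$, with additional errors $\lambda\nabla\phi_j(\vartheta_n)$ of norm at most $\lambda$.

As $k\to\infty$, these iterates converge to $\theta_n^{j-1}$ for each $n\le m$. The function $f_{j-1}+g$ is continuous on $\Theta$. Hence, for $k$ large, (a) and (b) hold, and the new iterates still satisfy $V_m(x_j)\le c_1^2h_j^2$. Fix such a $k=k_j$.

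Now apply Lemma 8 to $f_{j-1}+g$ between the times $m$ and $N_j$, with $u=x_j$. By (5), $\rho\le2T_k\lambda=2c_1h_j$. With (7), we get

$$\|\theta_n^j-x_j\|^2\le Cc_1^2h_j^2\qquad(m\le n\le N_j),$$

where $C$ depends only on $\kappa$. The choice $c_1=1/(4\sqrt C)$ gives (c).

*Passage to the limit.* Let $f=\sum_j\lambda_j\phi_j$. By (a), the series converges, $\nabla f$ is $L$-Lipschitz, and $\nabla f_j\to\nabla f$ uniformly. The minimum of $F$ is zero and is attained exactly on $\bigcap_jK_j$.

The iterates for $F$ are $\theta_n=\lim_j\theta_n^j$. By (b) and (c), $\|\theta_n-x_j\|\le h_j/2$ for $2^{k_j}\le n\le N_j$. On the convex hull of these iterates, (11) gives $F\ge\lambda_jh_j/8=c_1h_j^2/(8T_{k_j})$. □

### A.2 Proof of Theorems 1 and 6

Fix $\theta_\star\in\mathcal L$. There is $k_0$ with $2^{k_0}\ge n_0$ such that

$$\|\theta_n-\theta_\star\|^2\le T_k\qquad(n\in I_k,\ k\ge k_0).$$

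In Theorem 6, this holds because $\Theta$ is bounded. In Theorem 1, the sequence $(e_k)$ is bounded, so Lemma 8 with $u=\theta_\star$ bounds the left side by $O(k^2)$, while $T_k\ge2^k$.

Fix an integer $m\ge1$ and put $\Lambda=2\cdot6^m$. By (5), $T_k+\dots+T_{k+m}\le\Lambda T_k$. Let $(r_k)$ be given by Lemma 10, and set

$$\chi_k=r_k+(e_k+\dots+e_{k+m})^2.$$

For $k\ge k_0$, choose $n\in I_k$ minimizing $\mathbb EE_n$, so that $T_k\mathbb EE_n\le U_k$. Let $u$ minimize $\|\theta_n-u\|^2+\Lambda T_k\overline F(u)$. This point is a continuous function of $\theta_n$, hence $\mathcal F_n$-measurable. Apply Lemma 8 with $n'=2^{k+m+1}$, then (7), (5) and Lemma 10:

$$\begin{aligned}U_{k+1}+\dots+U_{k+m}&\le C\Big(\mathbb EP_n+\mathbb E\big[\|\theta_n-u\|^2+\Lambda T_k\overline F(u)\big]+(e_k+\dots+e_{k+m})^2\Big)\\&\le C\big(8T_k\mathbb EE_n+\chi_k\big)\ \le\ C_0(U_k+\chi_k).\end{aligned}$$

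The constant $C_0$ depends only on $\kappa$, and not on $m$. We may therefore choose $m\ge2C_0+2$ and use Lemma 14.

If $e_k\to0$, then $\chi_k\to0$, and so $U_k\to0$. Since $\mathbb ES_k\le U_k$, part (i) of both theorems follows from (3) and Lemma 9.

If $s\geq1$, $4s\ge p+1$ and $\sum_ke_k^{2s}<\infty$, then $\sum_k\chi_k^s<\infty$, and so $\sum_kU_k^s<\infty$. This proves part (ii) of both theorems.

For $p\le3$, take $s=1$. Then $\sum_nt_nE_n$ has finite expectation. By Lemma 9, so does $\sum_k\max_{n\in I_k}P_n$. Both series are almost surely finite, and with (3) this proves Theorem 6(iii). □

### A.3 Proof of Theorem 2

(i) Let $R\in(0,1]$, let $M\ge1$ be an integer, and put $h=R/(2M)$. Consider the $M$ spheres centered at $0$ with radii $R-ih$, for $0\le i<M$. On each one, choose at least $c_pM^{(p-1)/2}$ points at mutual distances at least $R/\sqrt M$. A maximal separated set has this size, by comparison of surface areas. List all the points in order of nonincreasing norm.

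Let $x$ be a listed point, of norm $r$. If $y$ is another listed point of the same sphere, then

$$\langle x-y,x/r\rangle=\frac{\|x-y\|^2}{2r}\ge h.$$

We also have $\langle x-y,x/r\rangle\ge h$ whenever $\|y\|\le r-h$. Hence $x$ is at distance at least $h$ from the closed convex hull of the later points and the ball of radius $R/2$.

The sum of $h^{2s}$ over the list is at least $c_p(R/2)^{2s}M^{(p+1)/2-2s}$. Since $4s<p+1$, this exceeds $1$ for $M$ large.

Concatenate such lists for $R=1,\frac12,\frac14,\dots$. We obtain points $x_j\to0$ in the unit ball, with $h_j>0$, $\sum_jh_j^{2s}=\infty$ and $\bigcap_jK_j=\{0\}$. Apply Proposition 12, with $\Theta$ equal to $\mathbb R^p$ or to the unit ball. It gives $S_{k_j}\ge ch_j^2$, and therefore $\sum_kS_k^s=\infty$.

(ii) Take $\Theta=\mathbb R^p$ and $x_j=(2^j,4^j,0,\dots,0)$. The set $K_j$ lies in the half-space $\{x:x^{(2)}\ge2^{j+1}x^{(1)}\}$, so

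$$h_j\ge\frac{4^j}{\sqrt{1+4^{j+1}}}\ge\frac{2^j}3.$$

For $n=2^{k_j+1}$ we have $T_{k_j}\le n^{1+d}$. By Proposition 12, each of $S_{k_j}$, $n^{1+d}\overline F(z_n)$ and $n^{1+d}\overline F(\theta_n)$ is at least $ch_j^2$, which tends to infinity. □

### A.4 Proof of Theorem 3

It suffices to treat $p=1$. For larger $p$, add $\frac L2\sum_{i\ge2}(x^{(i)})^2$ to $f$ and keep the other coordinates at zero. Take $g=0$. Any prescribed sequence $(\theta_n)$ is then produced by the errors

$$\eta_{n+1}=\vartheta_n-\theta_{n+1}-f'(\vartheta_n). \tag{12}$$

Write $\hat e_k=\min(\bar e_k,1)$.

*The case $d=0$.* Take $f(x)=Lx^2/2$. Let $\theta_n=\hat e_k/2$ for $n=2^k+1$ with $k\ge2$, and let $\theta_n=0$ otherwise. Then $e_k\le\hat e_k$, and $S_k=L\hat e_k^2/8$ for $k\geq2$.

*The case $d>0$.* Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=\min(3x^2,L)$, so that $f(x)=x^4/4$ near zero. Let $\psi$ solve

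$$\psi''=-\psi^3,\qquad\psi(0)=0,\qquad\psi'(0)=1.$$

Since $\psi'^2+\psi^4/2=1$, the function $\psi$ is periodic, with $|\psi'|\le1$ and $\max|\psi|=2^{1/4}$. Its zeros are the multiples of its half-period $\tau$.

We first bound the error along a smooth path. Let $n\ge n_0$, and suppose that $\theta_j=y(j)$ for $|j-n|\le1$. Assume that $y$ is $C^2$ on $[n-1,n+1]$, with $|y|\le3A$ and $|y'|\le3A^2$ there, for a small $A>0$. With $\alpha_n=(t_{n-1}-1)/t_n$, formula (12) reads

$$\eta_{n+1}=-(\theta_{n+1}-2\theta_n+\theta_{n-1})-(1-\alpha_n)v_n-\vartheta_n^3.$$

The second difference equals $y''(x)$ for some $x\in[n-1,n+1]$. Also $|\vartheta_n-y(x)|\le6A^2$ and $0\le1-\alpha_n\le2/t_n$. Therefore, with an absolute constant $C$,

$$|\eta_{n+1}|\le\max_{[n-1,n+1]}|y''+y^3|+C\big(A^4+A^2/t_n\big). \tag{13}$$

(i) Consider the large $k$ with $\bar e_k\ge k^{-2}$. Put $t=t_{2^k}$ and $A=(c_2\hat e_k/t)^{1/2}$, where $c_2\in(0,1)$ is a small constant. Along these $k$, we have $A\to0$ and $At\to\infty$.

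Let $\ell$ be the largest multiple of $\tau/A$ not exceeding $t/2$. For large $k$, $t/4\le\ell\le2^{k-1}$. Set

$$y(x)=A\,\psi\big(A(x-2^k-1)\big)\qquad\text{on }J_k=[2^k+1,\,2^k+1+\ell].$$

Let $y=0$ outside these intervals, and let $\theta_n=y(n)$. The function $y$ is continuous, and it solves $y''+y^3=0$ inside each $J_k$. All errors $\eta_{n+1}$ caused by $J_k$ have $n\in I_k$.

If $[n-1,n+1]\subset J_k$, then (13) and $A^2\le1/t$ give $|\eta_{n+1}|\le CA^2/t$. At most four other indices in $I_k$ carry a nonzero error. For them, $|\eta_{n+1}|\le|v_{n+1}|+|v_n|+|\vartheta_n|^3\le CA^2$. Since $t_n\le3t$ on $I_k$, we obtain

$$e_k\le CtA^2=Cc_2\hat e_k\le\bar e_k$$

for $c_2$ small enough. On all other blocks, $e_k=0$.

The interval $J_k$ consists of whole half-periods, whose length $\tau/A$ tends to infinity. Hence a fixed positive proportion of its integers satisfy $|\theta_n|\ge A$. For some $c'>0$, this gives

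$$S_k\ge c'\,t\,\ell A^4\ge\tfrac14c'c_2^2\,\hat e_k^2.$$

(ii) Let $A(x)=x^{-1/2}(\ln x)^{-b/2}$, let $\varphi$ be a primitive of $A$, and put $y=A\,\psi(\varphi)$. Take $\theta_n=y(n)$ for large $n$, and $\theta_n=0$ before.

We have $A'=O(A/x)$, $A''=O(A/x^2)$ and $1/x=o(A)$. So the assumptions of (13) hold for large $n$, with amplitude $A(n)$, and

$$y''+y^3=3AA'\psi'(\varphi)+A''\psi(\varphi)=O(A^2/x).$$

Since $A(n)^2\le1/n$ and $t_n\ge n/a$, (13) gives $|\eta_{n+1}|=O(n^{-2}(\ln n)^{-b})$.

On $I_k$, the increments $\varphi(n+1)-\varphi(n)$ are comparable to $A(2^k)$, which tends to zero, and their sum tends to infinity. Hence $|\psi(\varphi(n))|\ge1$ for a fixed positive proportion of the indices $n\in I_k$. For large $k$, this gives $S_k\ge c'4^kA(2^k)^4=c'(k\ln2)^{-2b}$. □

### A.5 Technical lemmas

**Lemma 13.** *Let $K_0\supset K_1\supset\cdots$ be nonempty compact convex subsets of $\mathbb R^p$, and let $\delta_i=\max_{x\in K_i}\mathrm{dist}(x,K_{i+1})$. Then $\sum_i\delta_i^{(p+1)/2}<\infty$.*

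*Proof.* After scaling, $K_0$ has diameter at most $1$. Let $\mathbb B$ be the unit ball. Suppose that $\delta_i>0$, let $x\in K_i$ attain the maximum, let $y$ be its projection on $K_{i+1}$, and put $\nu=(x-y)/\delta_i$.

The set $K_{i+1}+\mathbb B$ lies in the half-space $\{z:\langle z-y,\nu\rangle\le1\}$. Hence the cap

$$\{z\in x+\mathbb B:\ \langle z-x,\nu\rangle>1-\delta_i\}$$

lies in $(K_i+\mathbb B)\setminus(K_{i+1}+\mathbb B)$. It contains the interior of a cone of height $\delta_i$ and base radius $\sqrt{\delta_i}$, so its volume is at least $c_p\delta_i^{(p+1)/2}$. These caps are disjoint subsets of $K_0+\mathbb B$, which has finite volume. □

The last lemma is a discrete argument in the spirit of Datko (1972).

**Lemma 14.** *Let $(U_k)$ and $(\chi_k)$ be nonnegative sequences with $\sum_{i=1}^mU_{k+i}\le C_0(U_k+\chi_k)$ for $k\ge k_0$, where $m\ge2C_0+2$. If $\chi_k\to0$, then $U_k\to0$. If $s\ge1$ and $\sum_k\chi_k^s<\infty$, then $\sum_kU_k^s<\infty$.*

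*Proof.* Put $\omega=2^{1/m}$ and let $K\ge k_0+m$. Multiply the hypothesis by $\omega^k$ and sum over $k_0\le k\le K$.

For $k_0+m\le l\le K$, the coefficient of $U_l$ on the left is $\omega^l\sum_{i=1}^m\omega^{-i}\ge(C_0+1)\omega^l$. On the right it is $C_0\omega^l$. After cancellation,

$$U_K\le C_0\sum_{l=k_0}^{k_0+m-1}\omega^{l-K}U_l+C_0\sum_{k=k_0}^K\omega^{k-K}\chi_k.$$

The first term decays geometrically in $K$. The second is the convolution of $(\chi_k)$ with a summable sequence, which preserves both convergence to zero and membership in $\ell^s$. □
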